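\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,float,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\I{{\mathbb{I}}}
\def\B{{\mathbb{B}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\FF{{\mathbb{F}_2}}
\def\E{{\mathcal{E}}}
\def\D{{\mathcal{D}}}
\def\cA{{\mathcal{A}}}
\def\cB{{\mathcal{B}}}
\def\cX{{\mathcal{X}}}
\def\dd{{\mathrm{d}}}
\def\ev{{\mathrm{ev}}}
\def\List{{\mathrm{List}}}

\begin{document}

\title{\bf A Sharp Threshold for Lossless\\ List Classification-autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A list classification-autoencoder decodes an input from several compression spaces and lists those that reproduce it. We ask how much it can compress if no input may be lost and the list must be short. Let the data contain a $d$-dimensional ball, let each compression space be $\R^m$, and let the list have at most $K\ge2$ entries. We prove that reconstruction to every precision requires
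$$K(m+1)\ge 2d.$$
For data that embed in $\R^d$, this condition is also sufficient whenever $m$ is odd or $K\le3$. In the remaining cases it gives the least $m$ to within one. In particular, a list of two saves exactly one latent coordinate. Below the threshold, every $d$-dimensional ball of radius a constant times $d^5\gamma$ contains an input whose list at precision $\gamma$ is empty or too long. The proof rests on a Borsuk--Ulam type theorem for two sets, whose obstruction is an Arf invariant.

\vskip10pt\noindent
{\bf Keywords.} Classification-autoencoder, list classifier, adversary sample, latent dimension, Borsuk--Ulam theorem, Arf invariant.
\end{abstract}

\section{Introduction}

Adversary samples appear to be unavoidable for a deep neural network (DNN) that must give a single answer~\cite{Sha}. Yu and Gao~\cite{YG} proposed to let the network give several. Their classification-autoencoder divides its code into blocks, called compression spaces. Its list version, the LCAE, decodes each block separately and reports the blocks whose reconstructions resemble the input. In their experiments a list of three or four labels almost always contains the correct one, even under attack.

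The existence theorem in \cite{YG} allows a code of any dimension, but it discards a set of inputs of small volume, and an adversary is free to use that set. If nothing is discarded, the Borsuk--Ulam theorem forces a single code to have as many coordinates as the data have dimensions. A list escapes this bound, since one block can work where another fails. This leaves a basic question: {\em how much compression does a list of size $K$ allow, if every input must be reconstructed?}

\subsection{Contribution}

We prove that $K(m+1)\ge2d$ is necessary for all $K\ge2$ and $m\ge1$, and that it is the exact threshold when $m$ is odd or $K\le3$ (Theorem~\ref{th-main}). The lower bound uses only continuity. It does not depend on the size of the networks or on the number of compression spaces. It also needs no complicated topology in the data, since it holds for a ball.

The dependence on $K$ is not the one suggested by counting coordinates. Two blocks have $2m$ coordinates between them, yet they handle only $m+1$ dimensions. Each further block adds about $m/2$. Table~\ref{tab-1} shows the effect for a full neighborhood of a $28\times28$ image.

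\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
List size $K$ & 1 & 2 & 3 & 4\\\hline
Lower bound on $m$ from $K(m+1)>d$ & 784 & 392 & 261 & 196\\
Least possible $m$ & 784 & 783 & 522 & 391\\\hline
\end{tabular}
\caption{The earlier bound and the exact value for $d=784$.}
\label{tab-1}
\end{table}

The obstruction is local and has a polynomial constant, so it produces adversaries near every input (Corollary~\ref{cor-adv}). It also gives a sharp statement about fibers of maps: every continuous real function on the $d$-ball has a level set that cannot be mapped to $\R^{d-2}$ with small fibers (Corollary~\ref{cor-waist}).

\subsection{Related work}

Topological limits of a single autoencoder are studied in \cite{Bat,KS1,KS2}. Autoencoders with several charts are studied in \cite{SCL,PI}, where the charts have the dimension of the data and serve to represent its global topology. Here the codes have smaller dimension than the data.

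The closest results concern Urysohn width, where codes take values in arbitrary $m$-dimensional polyhedra. There the threshold is $K(m+1)>d$. Necessity is an inequality of Gromov~\cite{Gr1}, and sufficiency is the local join construction of Balitskiy and Berdnikov~\cite{BB}, which extends an example of Gromov. Euclidean codes occur in the work of Krieg, Novak and Ullrich~\cite{KNU} on adaptive continuous measurements. The antipodal argument of Ullrich~\cite{Ul}, applied to two codes, again gives $2(m+1)>d$. These lower bounds are a factor of two away from the Euclidean constructions. Our construction is the local join, combined with the embedding of a polyhedron times an interval from \cite{RSS}. The new part is the matching lower bound.

That bound borrows several ideas from topology. Codes enter through the mod 2 van Kampen obstruction~\cite{Me}. The passage to a periodic problem is Novikov's torus trick~\cite{No}, with a doubling construction of tori as in \cite{Gr2}. The algebra is a concrete form of Ranicki's algebraic surgery~\cite{Ra1} and of the splitting theorem for Laurent rings~\cite{Sh,Ra2}. The quadratic form was suggested by Cappell's UNil groups~\cite{Ca}. We prove the statements about forms that we need. To our knowledge, their use for covering problems is new.

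\vskip10pt
Section~\ref{sec-s} gives the model, the main theorem and the construction. Section~\ref{sec-a} proves the lower bound from a theorem about two sets. Section~\ref{sec-c} concludes, and Appendix A proves the theorem about two sets.

\section{Structure and existence of the lossless LCAE}
\label{sec-s}

\subsection{Structure of the LCAE}

Let $\I=[0,1]$ and let $\B^d$ be the closed Euclidean unit ball. An {\em LCAE of compression dimension $m$} is a finite family of continuous encoders $\E_i:\I^n\to\R^m$ and decoders $\D_i:\R^m\to\R^n$. Each index $i$ carries a label, and several indices may share one. At {\em precision} $\gamma>0$ the output is
$$\List(x)=\{i \mid \|\D_i(\E_i(x))-x\|<\gamma\}.$$
The network of \cite{YG} has one index per label. It selects its list by a normalized score, which we idealize to a fixed threshold on the error.

We call the LCAE {\em $K$-lossless} on $X\subset\I^n$ if $1\le|\List(x)|\le K$ for all $x\in X$. A list that always contains the correct label is in particular never empty.

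\subsection{The threshold}

A {\em $d$-dimensional body} is a compact set $X\subset\I^n$ that contains a homeomorphic copy of $\B^d$ and embeds in $\R^d$. For example, the inputs within a given positive distance of a data set form a body with $d=n$.

\begin{theorem}
\label{th-main}
Let $K\ge2$ and $m\ge1$, and let $X$ be a $d$-dimensional body. Consider the property that for every $\gamma>0$ some LCAE of compression dimension $m$ is $K$-lossless on $X$.
\begin{description}
\item[1.] If $m$ is odd or $K\le3$, the property holds if and only if $K(m+1)\ge2d$.
\item[2.] If $m$ is even and $K\ge4$, then $K(m+1)\ge2d$ is necessary and $Km\ge2d-2$ is sufficient.
\end{description}
Necessity holds for every $X$ that contains a homeomorphic copy of $\B^d$.
\end{theorem}

Sufficiency follows from Theorem~\ref{th-ex} below. Note that for even $m$ and $K\le3$, the inequalities $K(m+1)\ge2d$ and $Km\ge2d-2$ are equivalent. Necessity is proved in section~\ref{sec-a}.

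\begin{remark}
For $2\le K<2d$, the least compression dimension is $\lceil2d/K\rceil-1$ or $\lceil2d/K\rceil$. It is the first number if that number is odd or if $K\le3$.
\end{remark}

\subsection{Existence of the lossless LCAE}

\begin{theorem}
\label{th-ex}
Let $X_0,\ldots,X_o\subset\I^n$ be disjoint nonempty compact classes whose union $X$ embeds in $\R^d$. Suppose that $m$ is odd and $2d\le K(m+1)$, or that $m$ is even and $2d\le Km+2$. For every sufficiently small $\gamma>0$ there is an LCAE of compression dimension $m$, made of ReLU networks, with the following properties.
\begin{description}
\item[1.] It is $K$-lossless on $X$, and for $x\in X_l$ every listed index has label $l$.
\item[2.] Every outlier at distance at least $2\gamma$ from $X$ has an empty list.
\end{description}
\end{theorem}

\begin{proof}
Write $m=2k+a$ with $a\in\{1,2\}$. The hypothesis says $d\le a+K(k+1)-1$. So we may embed $X$ in $\I^a\times\Delta$, where $\Delta$ is a simplex of dimension $K(k+1)-1$.

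Take a fine iterated barycentric subdivision of $\Delta$. Its vertices can be colored with $K(k+1)$ colors so that each top simplex has all colors. Split the colors into $K$ groups of size $k+1$, and let $Z_i$ be the $k$-dimensional subcomplex spanned by group $i$. Every $u\in\Delta$ is a convex combination $\sum_it_iu_i$, with $u_i\in Z_i$ in a simplex containing $u$. The closed sets $\{t_i\ge1/K\}$ cover $\Delta$. On the $i$-th set the map $u\mapsto u_i$ is continuous and moves points by at most the mesh.

Map $Z_i$ to $\R^{2k}$ by a generic map $g$ that is linear on simplices. Only finitely many points share their image with another point. Choose a continuous $h:Z_i\to\R$ that takes distinct even integer values at these points. Then $(s,z)\mapsto(g(z),h(z)+s)$ embeds $\I\times Z_i$ in $\R^{2k+1}$, so $\I^a\times Z_i$ embeds in $\R^m$. For a fine enough mesh, each $X_l$ is therefore covered by $K$ compact sets $S$, each with a continuous map $E:S\to\R^m$ whose fibers have diameter less than $\gamma$ in $\I^n$.

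Fix such an $S$. By compactness there is $\eta>0$ such that $\|E(x)-E(x')\|<\eta$ implies $\|x-x'\|<\gamma$. Cover $E(S)$ by finitely many open balls of radius $\eta$ with centers $E(x_\nu)$, and average the points $x_\nu$ with a subordinate partition of unity. This gives a continuous $D$ with $\|D(E(x))-x\|<\gamma$ on $S$.

Choose a code $y_*\notin E(S)$. By Tietze's theorem, extend $D$ so that $D(y_*)\in X_l$, and extend $E$ so that $E=y_*$ at distance at least $\gamma$ from $X_l$. Give this pair the label $l$. Its error is at least $2\gamma$ at distance at least $2\gamma$ from $X_l$. Both claims follow once the classes are $2\gamma$ apart. They survive small uniform changes of the maps on compact sets, so the maps can be taken to be ReLU networks~\cite{Le}.
\end{proof}

\section{Adversaries for short lists}
\label{sec-a}

\subsection{The covering theorem}

A continuous map is an {\em $\epsilon$-map} if any two points with the same image are at distance less than $\epsilon$.

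\begin{theorem}
\label{th-cov}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, $m\ge1$ and $K(m+1)<2d$, and put $\epsilon=c_0d^{-5}$. Then $\B^d$ has no finite open cover of multiplicity at most $K$ in which every member has an $\epsilon$-map to $\R^m$.
\end{theorem}

The sets $\{x\mid i\in\List(x)\}$ are open, and $\E_i$ is a $2\gamma$-map on the $i$-th one. An embedding of $\B^d$ sends points at distance at least $\epsilon$ to points at distance at least $2\gamma$, for some $\gamma>0$. Hence Theorem~\ref{th-cov} gives the necessity in Theorem~\ref{th-main}. By scaling, it also gives the following.

\begin{cor}
\label{cor-adv}
Let $K\ge2$ and $K(m+1)<2d$, and take any LCAE of compression dimension $m$ and precision $\gamma$. Every flat $d$-dimensional ball in $\I^n$ of radius $2d^5\gamma/c_0$ contains an input whose list is empty or has more than $K$ entries.
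\end{cor}

\begin{cor}
\label{cor-waist}
Let $K\ge2$ and $K(m+1)<2d$. Every continuous $f:\B^d\to\R^{K-1}$ has a fiber with no $c_0d^{-5}$-map to $\R^m$.
\end{cor}

\begin{proof}
By Tietze's theorem and compactness, an $\epsilon$-map on $f^{-1}(y)$ extends to an $\epsilon$-map on the preimage of a neighborhood of $y$. If every fiber had one, we could refine these neighborhoods to a finite open cover of $f(\B^d)$ of multiplicity at most $K$. Its preimage would contradict Theorem~\ref{th-cov}.
\end{proof}

\begin{remark}
The dimension condition in Corollary~\ref{cor-waist} is sharp when $m$ is odd or $K\le3$. To see this, take $f=(t_1,\ldots,t_{K-1})$ in the proof of Theorem~\ref{th-ex}.
\end{remark}

\subsection{The case of two sets}

Let $T_N=(\R/\Z)^{N-1}\times[-1,1]$, with its flat metric. All homology has coefficients in $\FF$.

\begin{theorem}
\label{th-two}
There is an absolute constant $0<\delta<1/6$ with the following property. Let $N\ge3$, let $Y$ be a closed connected smooth $j$-manifold with a base point $y_0$, and let $V$ be a real vector bundle of rank $N-j-2$ over $Y$. Let $A,B\subset T_N\times Y$ be open sets whose union carries the class
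$$[T_N\times y_0]\in H_N(T_N\times Y,\partial T_N\times Y).$$
Let $E_A:A\to V$ and $E_B:B\to V$ be continuous maps sending $(t,y)$ into the fiber $V_y$. Then one of them takes the same value at two points $(t,y)$ and $(t',y)$ with ${\rm dist}(t,t')\ge\delta$.
\end{theorem}

The proof is in Appendix A, and its idea is as follows. Let $Y$ be a point, so that $T_N$ is covered by two sets with codes in $\R^{N-2}$. On pairs $(u,v)$ of cubical chains consider the form
$$u\cdot u+u\cdot v+v\cdot v,$$
where the dot is the intersection pairing. If $u$ lies in $A$ and $v$ lies in its complement, the middle term vanishes. If both codes have small fibers, they make the outer terms null-homotopic. The form then has a Lagrangian, the chain-level analogue of a half-dimensional subspace on which it vanishes. Cutting along the $N$ coordinate directions preserves this property. In the end we obtain a nonzero solution of $u^2+uv+v^2=0$ in $\FF\times\FF$, and there is none.

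\subsection{Reduction to two sets}

We merge the blocks into two equal groups. If $K$ is odd, one block is left over, and we avoid it by passing to pairs of distant points. The manifold $Y$ records the direction of such a pair.

\begin{lemma}
\label{l-torus}
There is a continuous $q:T_N\to[-1,1]^N$ with $\|q(t)-q(t')\|\ge{\rm dist}(t,t')/(4N^2)$.
\end{lemma}

\begin{proof}
The map $(\vartheta,s)\mapsto\frac{3+s}{4}(\cos2\pi\vartheta,\sin2\pi\vartheta)$ from $T_2$ to $[-1,1]^2$ shrinks distances by a factor of at most $4$. Applied to the last two coordinates, it gives a map $T_N\to T_{\lceil N/2\rceil}\times T_{\lfloor N/2\rfloor}$ with the same property. Repeat in each factor until only copies of $T_1=[-1,1]$ remain. The total factor is at most $4^{\lceil\log_2N\rceil}\le4N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-cov}]
Put $c_0=\delta/64$, and suppose that such a cover exists.

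{\bf S1. We may assume that the cover has $K$ members.}
Take a subordinate partition of unity $(\rho_i)$. For a nonempty set $S$ of indices, let $U_S$ be the open set where the $\rho_i$ with $i\in S$ are positive and strictly larger than all the others. The sets $U_S$ with $|S|\le K$ cover $\B^d$, and those with the same $|S|$ are disjoint. Each $U_S$ inherits an $\epsilon$-map to $\R^m$. Composing these with embeddings of $\R^m$ into disjoint cubes, we get a bounded $\epsilon$-map $E_l$ on $U_l=\bigcup_{|S|=l}U_S$, for $l=1,\ldots,K$.

{\bf S2. Merge the codes.}
Now let $(\rho_l)$ be subordinate to $(U_l)$, and put $\widehat E_l=(\rho_l,\rho_lE_l):\B^d\to\R^{m+1}$, extended by zero. Write $K=2s+\kappa$ with $\kappa\in\{0,1\}$, and put
$$\rho'=\sum_{l=1}^{s}\rho_l,\qquad \rho''=\sum_{l=s+1}^{2s}\rho_l,\qquad M=s(m+1)-1.$$
On $\{\rho'>0\}$, the map $(\widehat E_1,\ldots,\widehat E_s)/\rho'$ is an $\epsilon$-map into an affine hyperplane of $\R^{M+1}$. Regard it as a map $E'$ to $\R^M$. Define $E''$ on $\{\rho''>0\}$ in the same way.

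{\bf S3. Pass to pairs of points.}
Let $j=1+\kappa(m+1)$ and $N=d(j+2)$. The hypothesis $K(m+1)<2d$ says exactly that
\begin{equation}
\label{eq-count}
2M+j+2\le2d.
\end{equation}
It also gives $j+1\le d$. Indeed, $d\ge3$ if $\kappa=0$, and $d\ge\lceil(3m+4)/2\rceil\ge m+3$ if $\kappa=1$. In particular $N\le2d^2$.

Write $q(t)/(4d)=(c(t),Q(t))$, with $c(t)\in\R^d$ and $Q(t)$ a $d\times(j+1)$ matrix. Both have Euclidean norm at most $1/4$. For a unit vector $y\in\R^{j+1}\subset\R^d$, put
$$x^\pm(t,y)=c(t)\pm\big(y/2+Q(t)y\big).$$
These points lie in $\B^d$, and $\|x^+-x^-\|\ge1/2>\epsilon$. Let $Y=\R P^j$. Let $A\subset T_N\times Y$ be the set where $\rho'$ is positive at both $x^+$ and $x^-$. Define $B$ likewise with $\rho''$.

Consider the equation $\rho'(x^+)=\rho'(x^-)$, together with $\widehat E_K(x^+)=\widehat E_K(x^-)$ if $\kappa=1$. The second equation forces $\rho_K=0$ at both points, because $E_K$ is an $\epsilon$-map. So at any solution $\rho'+\rho''=1$ at both points, and the solution lies in $A\cup B$.

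These are $j$ equations, all odd in $y$. They define a section of $j$ copies of the tautological line bundle. A nearby transverse smooth section still has its zeros in $A\cup B$. Its zero set is dual to the generator of $H^j(\R P^j)$, so it represents $[T_N\times y_0]$.

{\bf S4. Apply Theorem~\ref{th-two}.}
On $A$ define
$$E_A(t,\pm y)=\Big(E'(x^+)+E'(x^-),\ \big(E'(x^+)-E'(x^-)\big)\otimes y,\ Q(t)|_{y^\perp}\Big),$$
and define $E_B$ with $E''$. These expressions are even in $y$. They take values in a bundle over $Y$ of rank $2M+dj$, which is at most $N-j-2$ by \eqref{eq-count}. Add a trivial summand to reach that rank.

Theorem~\ref{th-two} gives $y$ and $t,t'$ at distance at least $\delta$ with equal codes. Then $Q(t)-Q(t')$ vanishes on $y^\perp$, and the parallelogram law gives
$$\sum_\pm\|x^\pm(t,y)-x^\pm(t',y)\|^2=\frac{2\|q(t)-q(t')\|^2}{(4d)^2}\ge2\Big(\frac{\delta}{16dN^2}\Big)^2\ge2\epsilon^2.$$
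But for each sign the two points have the same image under the $\epsilon$-map $E'$ or $E''$. So the left side is less than $2\epsilon^2$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec-c}

A list does allow an autoencoder to compress below the dimension of its data without losing any input. For a list of size $K\ge2$, the compression dimension must be about $2d/K$. With a smaller one, inputs with an empty or long list occur in every ball that is large compared with the precision, however the network is trained.

Three questions remain. For even $m$ and $K\ge4$, our bounds on the largest $d$ differ by $\lfloor K/2\rfloor-1$. We expect the construction to be optimal there, but have not proved it. The factor $d^5$ in Corollary~\ref{cor-adv} has not been optimized, and it is too large to give numerical predictions for image data. Finally, Theorem~\ref{th-ex} gives no bound on the size of the networks.

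\section*{Appendix A. Proof of Theorem \ref{th-two}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection*{A.1. Forms and Lagrangians}

Let $\Gamma$ be a free abelian group of finite rank and $\Lambda=\FF[\Gamma]$. A {\em complex} is a chain complex of free $\Lambda$-modules that is nonzero in finitely many degrees. It is {\em finite} if it is finitely generated. Its {\em cells} are the $\Gamma$-translates of a basis, and its dual $C^*$ is spanned by the duals of the cells.

We use two known facts. Idempotents split in the homotopy category of bounded complexes of finitely generated projective modules~\cite{BS}. Finitely generated projective $\Lambda$-modules are free~\cite{Sw}. Together they say that a homotopy idempotent of a finite complex splits through a finite complex.

A {\em form} is a $\Gamma$-invariant $\FF$-bilinear map $\beta:C\times C\to\FF$ under which each cell pairs nontrivially with only finitely many cells, on either side. Put
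$$\beta^T(x,y)=\beta(y,x),\qquad \dd\beta(x,y)=\beta(\partial x,y)+\beta(x,\partial y).$$
The form is {\em alternating} if $\beta(x,x)=0$ for all $x$. Alternating forms are symmetric, and $\beta+\beta^T$ is always alternating. All maps and forms below are homogeneous. We shift gradings without comment, since no signs arise.

Let $b$ be a form on $P$, let $f:L\to P$ be a chain map, and let $a$ be a form on $L$. Suppose that $\dd a=f^*b$ and $\dd b(\cdot,f\cdot)=0$. Then
$$\Phi(f,a;b)=L\oplus P\oplus L^*,\qquad
\partial(x,y,\alpha)=\big(\partial x,\ \partial y+fx,\ \partial\alpha+b(y,f\cdot)+a(x,\cdot)\big)$$
is a complex. We call $(f,a)$ a {\em Lagrangian} of $(P,b)$ if $L$ and $P$ are finite, $a$ and $b$ are alternating, $\dd b=0$, and $\Phi(f,a;b)$ is acyclic.

\begin{lemma}
\label{l-gauge}
{\rm(1)} For any forms $\beta$ on $P$ and $\rho$ on $L$, the involution
$$(x,y,\alpha)\mapsto\big(x,\ y,\ \alpha+\beta(y,f\cdot)+\rho(x,\cdot)\big)$$
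is an isomorphism from $\Phi(f,a;b)$ to $\Phi(f,a+f^*\beta+\dd\rho;\,b+\dd\beta)$.

{\rm(2)} If $(f,a)$ is a Lagrangian and $i:L'\to L$ is a homotopy equivalence of finite complexes, then $(fi,i^*a)$ is a Lagrangian.
\end{lemma}

\begin{proof}
Part (1) follows by substitution. For (2), give $L'\oplus P\oplus L^*$ the differential above, with $fix$ and $a(ix,\cdot)$ in place of $fx$ and $a(x,\cdot)$. The maps $(i,1,1)$ and $(1,1,i^*)$ are quasi-isomorphisms from it to the two complexes $\Phi$.
\end{proof}

\subsection*{A.2. Cutting a Lagrangian}

Suppose that the cells have real {\em heights}, with a cell and its dual at the same height. A map or form has {\em range} at most $R$ if its nonzero matrix entries join cells whose heights differ by at most $R$.

\begin{lemma}
\label{l-cut}
Let $(g,c)$ be a Lagrangian of $(P\oplus P,b\oplus b)$, where $g=(g_0,g_1):G\to P\oplus P$. Let $f:L\to G$ be a chain map from a finite complex with $gf=0$, and let $a$ be an alternating form with $\dd a=f^*c$. Put $G'=\Phi(f,a;c)$. Suppose that the cells of $G$ and $L$ have $\Gamma$-invariant heights, and that the following hold for some $R>0$.
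\begin{description}
\item[1.] The form $c$ and the differential of $G'$ have range at most $R$.
\item[2.] $g_0$ vanishes in positive heights and $g_1$ vanishes in negative heights.
\item[3.] Some $\Lambda$-linear $h:G'\to G'$ of degree one and range at most $R$ satisfies $\partial h+h\partial=1$ on the cells with height in $[-3R,3R]$.
\end{description}
Then $(P,b)$ has a Lagrangian $(g_-,c_-)$. Moreover, if a form $\psi$ on $P$ satisfies
\begin{equation}
\label{eq-quad}
c(y,\partial y)=\psi(g_0y,g_0y)+\psi(g_1y,g_1y)\quad\hbox{for all }y\in G,
\end{equation}
then $c_-(u,\partial u)=\psi(g_-u,g_-u)$ for all $u$.
\end{lemma}

\begin{proof}
For $u=(x,y,\alpha)$ and $u'=(x',y',\alpha')$ in $G'$, put
$$g'u=gy,\qquad c'(u,u')=c(y,y')+\alpha(x')+\alpha'(x).$$
Then $g'$ is a chain map and $c'$ is alternating. Since $a(x,x)=0$,
\begin{equation}
\label{eq-surg}
c'(u,\partial u)=c(y,\partial y+fx)+\alpha(\partial x)+\big(\alpha(\partial x)+c(y,fx)+a(x,x)\big)=c(y,\partial y).
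\end{equation}
Polarizing this identity gives $\dd c'=g'^*(b\oplus b)$.

We claim that $(g',c')$ is a Lagrangian. Consider the subcomplexes $U_0=L^*$ and $U_1=G\oplus L^*$ of $G'$, with annihilators $U_0^\perp,U_1^\perp\subset G'^*$. The complex $\Phi(g',c';b\oplus b)$ has the subcomplexes
$$S_0=U_0\oplus0\oplus U_1^\perp\ \subset\ S_1=U_1\oplus(P\oplus P)\oplus U_0^\perp.$$
Here $S_0$ is the cone of the identity of $L^*$, the quotient by $S_1$ is the cone of the identity of $L$, and $S_1/S_0=\Phi(g,c;b\oplus b)$. All three are acyclic, which proves the claim.

The chain map $\pi=1+\partial h+h\partial$ has range at most $2R$ and vanishes in heights $[-3R,3R]$. Let $\pi_-$ equal $\pi$ on cells of negative height and zero on the others, and put $\pi_+=\pi+\pi_-$. Both are chain maps, because the differential crosses height zero only within $[-R,R]$. Their images lie in heights below $-R$ and above $R$, respectively. Hence $\pi_-\pi_+=\pi_+\pi_-=0$, while $\pi_-+\pi_+\simeq1$. So $\pi_\pm$ are complementary homotopy idempotents.

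Split them. We get finite complexes $G_\pm$ and a homotopy equivalence $(i_-,i_+):G_-\oplus G_+\to G'$ with $\pi_\pm i_\pm\simeq i_\pm$. Replace $i_\pm$ by $\pi_\pm i_\pm$. Comparing heights gives
$$c'(i_-\cdot,i_+\cdot)=0,\qquad g_1'i_-=0,\qquad g_0'i_+=0.$$
By Lemma~\ref{l-gauge}(2), the pullback of $(g',c')$ is a Lagrangian. By these identities its complex $\Phi$ is a direct sum of two complexes, one for each sign. Both are acyclic, so $(g_-,c_-)=(g_0'i_-,i_-^*c')$ is a Lagrangian of $(P,b)$. The last assertion follows from \eqref{eq-surg}.
\end{proof}

\subsection*{A.3. The Arf complexes}

Fix a positive integer $p$. Let $F_k$ be the chain complex of the unit cubical grid in $\R^k$, so that $F_k=F_1^{\otimes k}$. It is a finite complex over $\Lambda_k=\FF[(p\Z)^k]$. Define a form on $F_1$ by
$$\varphi([i],[i,i+1])=\varphi([i,i+1],[i+1])=1,$$
with all other entries zero. Its tensor power on $F_k$ is also written $\varphi$. It identifies $F_k$ with $F_k^*$.

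Let $\mu:F_k\otimes F_k\to F_k$ be the chain map of the cellular map $(t,t')\mapsto t-t'$. Let $\tau$ be the action of $t\mapsto-t$ on cochains, so that $\mu^*(\tau\lambda)=(\mu^*\lambda)^T$. Then $\varphi=\mu^*\kappa_0$, where $\kappa_0$ is the dual of the cube $[-1,0]^k$.

Join $[-1,0]^k$ to $[0,1]^k$ by a path of adjacent cubes in $[-1,1]^k$, and let $\kappa_1$ be the sum of the duals of the facets crossed. Then $\dd\kappa_1=\kappa_0+\tau\kappa_0$. So the form $\theta=\mu^*\kappa_1$ satisfies $\dd\theta=\varphi+\varphi^T$.

On $P_k=F_k\oplus F_k$ define
$$\psi_k\big((u,v),(u',v')\big)=\varphi(u,u')+\varphi(u,v')+\varphi(v,v'),\qquad b_k=\psi_k+\psi_k^T.$$
Then $\dd\psi_k=0$, $P_k=P_{k-1}\otimes F_1$ and $\psi_k=\psi_{k-1}\otimes\varphi$. For any complex $C$, let $\ev$ be the form $\alpha(u')+\alpha'(u)$ on pairs $(u,\alpha),(u',\alpha')\in C\oplus C^*$. Identify the second summand of $P_k$ with $F_k^*$ by $v\mapsto\varphi(\cdot,v)$. Then
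\begin{equation}
\label{eq-b}
b_k=\ev+\dd(\theta\oplus\theta).
\end{equation}
In particular, $b_k$ defines a homotopy equivalence $P_k\to P_k^*$.

For a positive integer $\ell$, let $J_\ell$ be the chain complex of $[-\ell,\ell]$ modulo its endpoints. Let $\varepsilon_0,\varepsilon_1:J_\ell\to\FF$ be the coefficients of the first and last edges. Define $\varphi$ on the cells of $J_\ell$ as before.

\begin{lemma}
\label{l-int}
Let $G=P_k\otimes J_\ell$, $g_i=1\otimes\varepsilon_i$, $\chi=\psi_k\otimes\varphi$ and $c=\chi+\chi^T$. Then $(g,c)$ is a Lagrangian of $(P_k\oplus P_k,b_k\oplus b_k)$, and \eqref{eq-quad} holds with $\psi=\psi_k$.
\end{lemma}

\begin{proof}
On $J_\ell$ we have $\dd\varphi=\varepsilon_0\otimes\varepsilon_0+\varepsilon_1\otimes\varepsilon_1$. Hence $\dd\chi=g_0^*\psi_k+g_1^*\psi_k$. This gives $\dd c=g^*(b_k\oplus b_k)$. It also gives \eqref{eq-quad}, since $c(y,\partial y)=\dd\chi(y,y)$.

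On $J_\ell$ we also have $\varphi+\varphi^T=\dd\iota$, where $\iota$ pairs each vertex with itself. So $c=b_k\otimes\varphi+\dd(\psi_k^T\otimes\iota)$, and by Lemma~\ref{l-gauge}(1) we may test acyclicity with $b_k\otimes\varphi$ in place of $c$. The resulting complex receives the quasi-isomorphism $(1,1,b_k\otimes1)$ from $P_k\otimes\Phi_0$, where $\Phi_0=\Phi((\varepsilon_0,\varepsilon_1),\varphi;\hbox{dot product})$. The three summands of $\Phi_0$ give in homology the sequence $\FF\to\FF\oplus\FF\to\FF$, with maps $1\mapsto(1,1)$ and $(s,t)\mapsto s+t$. This sequence is short exact, so $\Phi_0$ is acyclic.
\end{proof}

The next lemma is our version of the known fact that the Arf invariant survives multiplication by a torus~\cite{Sh,Ra2}.

\begin{lemma}
\label{l-arf}
For $k\ge1$, the pair $(P_k,b_k)$ has no Lagrangian over $\Lambda_k$.
\end{lemma}

\begin{proof}
Let $(f:L\to P_k,a)$ be one. The complex $\Phi(f,a;b_k)$ is finite, free and acyclic, so it has a $\Lambda_k$-linear contraction. Let the height of a cell of $P_k$ be the last coordinate of its center. Give heights to the cells of $L$ so that a translation adds its last coordinate to the height. There are finitely many orbits of cells, so all our maps and forms have range at most some $R$.

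Regard these complexes over $\Lambda_{k-1}$, and take $\ell$ very large. The cells of $L$ of degree $i$ and absolute height at most $\ell/2-iR$ span a finite subcomplex $L_0$. Take $G=P_{k-1}\otimes J_\ell$ from Lemma~\ref{l-int}. Away from its ends, $(G,c)$ coincides with $(P_k,b_k)$. So $f$ maps $L_0$ to $G$ with $gf=0$, and $\Phi(f|_{L_0},a|_{L_0};c)$ coincides with $\Phi(f,a;b_k)$ in heights $[-\ell/4,\ell/4]$. Use the contraction in heights $[-4R,4R]$ and zero elsewhere. Lemma~\ref{l-cut} then gives a Lagrangian of $(P_{k-1},b_{k-1})$.

Repeating this, we reach a Lagrangian $(g,c)$ of $P_0=\FF\oplus\FF$ with $c(y,\partial y)=\psi_0(gy,gy)$. The function $\psi_0((u,v),(u,v))=u^2+uv+v^2$ vanishes only at zero, so $g$ kills every cycle. Take $0\ne x\in P_0$. The functional $b_0(x,g\cdot)$ vanishes on cycles, so it equals $\partial\alpha$ for some $\alpha$. Then $(0,x,\alpha)$ is a cycle of the acyclic complex $\Phi(g,c;b_0)$, and hence a boundary. Thus $x=gy$ for a cycle $y$, a contradiction.
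\end{proof}

\subsection*{A.4. From codes to forms}

Suppose that the data of Theorem~\ref{th-two} violate its conclusion. The small absolute constant $\delta$ is fixed at the end.

Triangulate $Y$ finely, with $y_0$ as a vertex, and give $T_N$ the cubical grid of mesh $1/p$. If $p$ is large and the triangulation is fine, then $[T_N\times y_0]$ is represented by a cellular relative cycle, each of whose closed cells lies in $A$ or in $B$. Rescale by $p$ and pass to the universal cover of $T_N$, with deck group $\Gamma=(p\Z)^{N-1}$. Put
$$\cX=(\R^N\times y_0)\ \cup\ (\R^{N-1}\times[-p,p]\times Y),$$
and let $C$ be its cellular chain complex over $\Lambda_{N-1}$. We call $\R^N\times y_0$ the {\em slice}. The {\em position} of a cell is the center of its projection to $\R^N$, and its height is the last coordinate of its position.

Let $\cA,\cB\subset\R^{N-1}\times[-p,p]\times Y$ be the subcomplexes of closed cells lying over $A$ and over $B$. Adding a $\Gamma$-invariant boundary to the slice, we obtain a locally finite $\Gamma$-invariant $N$-cycle $W$ in $\cX$. It equals the slice in absolute heights above $p$, and each of its cells with height in $(-p,p)$ lies in $\cA$ or in $\cB$. Put $r=2\delta p$, and take $p$ so large that $r\ge4$.

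\begin{lemma}
\label{l-sigma}
There is a form $\sigma$ on $C$ of degree $N-1$ with the following properties. It restricts to $\theta$ on the slice, and $\dd\sigma$ is alternating. On the chains of $\cA$ it equals $a_\cA+\dd\rho_\cA$ with $a_\cA$ alternating, and likewise for $\cB$. The forms $\sigma,a_\cA,a_\cB,\rho_\cA,\rho_\cB$ have range at most $r$.
\end{lemma}

\begin{proof}
Let $\Omega_0\subset\R^N\times\R^N$ be the subcomplex generated by the pairs of cubes whose centers are at $\ell_\infty$-distance in $[r-1,r+1]$. Its points satisfy $r-2\le\|t-t'\|_\infty\le r+2$. Let $\Omega$ be its preimage in $\cX\times\cX$, and identify $\Omega_0$ with the part of $\Omega$ in the square of the slice.

The group $\Gamma$ acts diagonally and $\Z/2$ exchanges the factors. Their product acts freely on the cells of $\Omega$. All cochains on these products are taken $\Gamma$-invariant. The cochains of $\Omega/(\Gamma\times\Z/2)$ are then the symmetric cochains on $\Omega$, and each of them can be written $\xi+\xi^T$. Let $\mathcal S$ be the line bundle on which the exchange acts by $-1$, and put $w=w_1(\mathcal S)$.

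{\bf S1. A cocycle on the slice.}
Since $\R^N$ is acyclic, it has cochains $\lambda_1,\lambda_2$ with
$$\dd\lambda_1=\kappa_0,\qquad \dd\lambda_2=(1+\tau)\lambda_1+\kappa_1.$$
On $U=\R^N\setminus(-1,1)^N$ both $\kappa_0$ and $\kappa_1$ vanish. So $(1+\tau)\lambda_2$ is a cocycle on $U/\pm\simeq\R P^{N-1}$.

Its class is nonzero. Otherwise $\lambda_2+\dd\zeta=(1+\tau)\eta$ on $U$ for some $\zeta,\eta$. Applying $\dd$ shows that $\lambda_1+\dd\eta$ is $\tau$-invariant, so it vanishes on the symmetric cycle $\partial[-1,1]^N$. But its value there is $\kappa_0([-1,1]^N)=1$.

The difference map sends $\Omega_0$ equivariantly to $U$. Hence $\omega_0=\mu^*\lambda_2+(\mu^*\lambda_2)^T$ represents $w^{N-2}$ on the quotient of $\Omega_0$.

{\bf S2. A class killed by the codes.}
Let $\mathcal M$ be the manifold $\{(t,y,t',y')\in(\R^N\times Y)^2\mid t\ne t'\}/(\Gamma\times\Z/2)$. Its closed submanifold $\Delta=\{y=y'\}$ has normal bundle $TY\otimes\mathcal S$. Let $e\in H^{N-2}(\mathcal M)$ be the Gysin image of the top Stiefel--Whitney class of $V\otimes\mathcal S$ on $\Delta$. Its restriction to $\Delta$ is the top class of $(V\oplus TY)\otimes\mathcal S$. So it restricts to $w^{N-2}$ where $y=y'=y_0$.

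Let $\Omega_\cA=\Omega\cap(\cA\times\cA)$. For a pair in $\Omega_\cA$, the images of $t$ and $t'$ in $T_N$ are at distance at least $\delta$, because $\delta p\le\|t-t'\|_\infty\le3\delta p<p/2$. By assumption, $E_A(t,y)-E_A(t',y)$ is therefore nonzero on the pairs of $\Omega_\cA$ with $y=y'$. It is a nowhere zero section of $V\otimes\mathcal S$ on an open set $O\subset\Delta$ containing these pairs. The Gysin map commutes with restriction to open sets, so $e$ vanishes on $\mathcal M\setminus(\Delta\setminus O)$. In particular it vanishes on the quotient of $\Omega_\cA$. The same holds for $\cB$.

{\bf S3. The form.}
Represent $e$ by a symmetric cocycle $\omega$ on $\Omega$. After adding a symmetric coboundary, we may assume that it equals $\omega_0$ on $\Omega_0$. By freeness of the action, we can choose cochains $\xi_2$ and then $\xi_1$ on $\cX\times\cX$, equal to $\mu^*\lambda_2$ and $\mu^*\lambda_1$ on the square of the slice, such that
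$$\xi_2+\xi_2^T=\omega,\qquad \xi_1+\xi_1^T=\dd\xi_2\qquad\hbox{on }\Omega.$$

For a cochain $\xi$, let $[\xi]$ be the form that keeps its values on pairs with positions at $\ell_\infty$-distance at most $r$, and is zero on the other pairs. Passing to a facet changes this distance by at most $1/2$. So $\dd[\xi]=[\dd\xi]$ whenever $\xi$ vanishes on $\Omega$. Put
$$\sigma=[\dd\xi_2+\xi_1+\xi_1^T].$$
On the slice this is $\mu^*\kappa_1=\theta$. Also $\dd\sigma=[\dd\xi_1]+[\dd\xi_1]^T$ is alternating.

By S2, we have $\omega=\dd(\zeta+\zeta^T)$ on $\Omega_\cA$ for some $\zeta$. So $\xi_2+\dd\zeta$ is symmetric there, say equal to $\eta+\eta^T$. Extend $\zeta$ and $\eta$ by zero to $\cA\times\cA$, and put
$$\rho_\cA=[\xi_2+\dd\zeta+\eta+\eta^T],\qquad a_\cA=[\xi_1+\dd\eta]+[\xi_1+\dd\eta]^T.$$
The cochain defining $\rho_\cA$ vanishes on $\Omega_\cA$. Hence $\dd\rho_\cA=[\dd\xi_2+\dd\eta+\dd\eta^T]$, and $\sigma=a_\cA+\dd\rho_\cA$ on $\cA$. The same argument applies to $\cB$.
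\end{proof}

\subsection*{A.5. End of the proof}

\begin{proof}[Proof of Theorem~\ref{th-two}]
We use Lemma~\ref{l-cut} to produce a Lagrangian of $(P_{N-1},b_{N-1})$.

{\bf S1. The complex $G$.}
Let $z:C^*\to C$ be the cap product with $W$, formed with the product of the Alexander--Whitney diagonals of the lines and of $Y$. It is a $\Gamma$-equivariant chain map of range at most $1$. In absolute heights above $p+1$, it is the identification $F_N^*\cong F_N$ used in \eqref{eq-b}. On $C\oplus C^*$ define
$$\beta=\sigma\oplus z^*\sigma,\qquad b=\ev+\dd\beta.$$
The form $b$ is alternating by Lemma~\ref{l-sigma}.

Projection onto the slice splits $C=F_N\oplus C_0$, preserving heights, with $C_0$ finite. Hence $C\oplus C^*=P_N\oplus H$, where $H=C_0\oplus C_0^*$. By \eqref{eq-b},
$$b=(b_N\oplus\ev)+\dd\beta_0,\qquad \beta_0=\beta+(\theta\oplus\theta\oplus0).$$
The form $\dd\beta_0$ is alternating. Since $\sigma=\theta$ on the slice, $\beta_0$ is supported in heights $[-2p,2p]$.

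Take the Lagrangian $P_{N-1}\otimes J_{3p}$ of Lemma~\ref{l-int}, with form $c_1$, and put
$$G=(P_{N-1}\otimes J_{3p})\oplus H,\qquad c=(c_1\oplus\ev)+\dd\beta_0,$$
with $g=0$ on $H$. Adding $H$ adds the cone of an isomorphism to $\Phi$. Adding $\dd\beta_0$ does not change $\Phi$ up to isomorphism, by Lemma~\ref{l-gauge}(1). So $(g,c)$ is a Lagrangian of $P_{N-1}\oplus P_{N-1}$. Away from its ends, $(G,c)$ coincides with $(C\oplus C^*,b)$.

{\bf S2. The complex $L$.}
Let $L_1\subset C$ be the chains of $\cA$. Let $L_2\subset C^*$ be spanned by the duals of the cells outside $\cA$ with height in $(-p,p)$. Both are finite subcomplexes. A cell of $W$ that has such a cell as a face also has height in $(-p,p)$ and is not in $\cA$. So it lies in $\cB$, and $z$ maps $L_2$ into the chains of $\cB$.

Let $f$ be the inclusion of $L=L_1\oplus L_2$. Then $gf=0$ and $f^*\ev=0$. Put
$$a=a_\cA\oplus z^*a_\cB,\qquad \rho=\rho_\cA\oplus z^*\rho_\cB.$$
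The form $a$ is alternating and equals $f^*\beta+\dd\rho$. Hence $\dd a=f^*b=f^*c$.

{\bf S3. The contraction.}
By Lemma~\ref{l-gauge}(1), the complex $\Phi(f,a;b)$ is isomorphic to $\Phi(f,0;\ev)$ by an involution of range at most $r+2$. Write the differential of $\Phi(f,0;\ev)$ as $\partial_0+\partial_1$, where $\partial_0$ acts within the three summands and $\partial_1$ consists of the maps
$$L\longrightarrow C\oplus C^*\longrightarrow L^*.$$
These maps preserve heights. In each height in $(-p,p)$ they form a short exact sequence of free modules, since there $L_2$ is exactly the annihilator of $L_1$.

Choose a $\Lambda_{N-1}$-linear height-preserving splitting $s$ in those heights, so that $\partial_1s+s\partial_1=1$ there, and put $s=0$ elsewhere. Consider the chain map $\nu=1+\partial s+s\partial$. In heights $(-p,p)$ it equals $\partial_0s+s\partial_0$, which moves each of the three summands one step to the left. So $\nu^3=0$ in absolute heights at most $p-3$. In those heights $h=s(1+\nu+\nu^2)$ satisfies
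$$\partial h+h\partial=(1+\nu)(1+\nu+\nu^2)=1.$$

Transport $h$ to $\Phi(f,a;b)$, which coincides with $\Phi(f,a;c)$ away from the ends of $G$. There is an absolute constant $C_1$ such that the resulting $h$, the form $c$ and the differential all have range at most $R=C_1r$, and such that $\partial h+h\partial=1$ in absolute heights at most $p-R$.

Fix $\delta<1/6$ with $8C_1\delta\le1$. Then $4R\le p$, and all hypotheses of Lemma~\ref{l-cut} hold. It gives a Lagrangian of $(P_{N-1},b_{N-1})$ over $\Lambda_{N-1}$. This contradicts Lemma~\ref{l-arf}.
\end{proof}

\end{document}
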